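\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Average Age-of-Information Formula for
Zero-Wait Edge Computing with Exponential Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age-of-information (AoI) records how stale the status held by a
destination is. Kuang, Gong, Chen and Ma found the average AoI of a
mobile edge computing (MEC) system in which a zero-wait transmitter
feeds a stable first-come-first-served (FCFS) server with an infinite
queue, all service times being independent and exponential. Their
derivation cuts the age curve into trapezoids and evaluates a cross
moment by four nested integrations. In this paper, we prove the same
formula by following one packet. By a known stationarity identity,
the average AoI is the mean departure time of the second packet to
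reach the server after a fixed instant. If the server is idle at that
instant, one race between two exponential times decides whether this
packet waits. If the server is busy, the packet finds the queue in
equilibrium. Averaging the two cases gives the formula, and the only
calculation is one geometric series.
\end{abstract}

\section{Introduction}
A controller that acts on images or other bulky measurements can use
an update only after it has been both delivered and processed. The
freshness of its knowledge is described by age-of-information (AoI)
\cite{Kaul}, the current time minus the generation time of the newest
usable update. Mobile edge computing (MEC) moves the processing to a
fast server nearby, at the price of a transmission and a queue. An
exact expression for the average AoI tells when this price is worth
paying.

Kuang, Gong, Chen and Ma \cite{Kuang} obtained such an expression for
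a zero-wait source with exponential transmission and computing times.
Their journal version \cite{KuangJ} adds partial computing and
deterministic computing times. Tandems with packet management were
studied in \cite{Zou}, by conditioning on whether a packet finds the
second server idle or busy. Several general tools are also available.
Ref.~\cite{Inoue} expresses the distribution of the age through those
of the delay and the peak age, and \cite{Miguelez} accounts for the
age that packets carry into a queue by a cross moment with the
inter-departure time. In \cite{Rizk}, the age is treated as a function
of the past of a stationary queue and is analyzed by Palm calculus and
time reversal. The closest method to ours is the marked packet
representation used in \cite{Marked} for parallel servers: the
stationary age has the law of the time at which a packet generated
after time zero is first delivered.

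The proofs of the MEC formula that we know of \cite{Kuang,KuangJ} both
start from the area method of \cite{Kaul}. It leads to the mean
product of the system time of one packet and the transmission time of
its predecessor, and these two times are dependent. In \cite{Kuang},
this moment is found by applying the waiting-time recursion twice,
inserting the stationary density of the system time, evaluating a
triple integral over two regions, and integrating once more.

In this paper, we prove the formula, for every stable pair of rates,
without any of these steps. The identity of \cite{Marked}, whose
one-line proof we include, leaves a single unknown: the mean number of
packets found by the second arrival after time zero in a stationary
M/M/1 queue. Our contribution is to apply the identity to this model
and to observe that the unknown can be read off by asking whether the
server is busy \emph{at time zero}. The identity itself and the
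properties of the geometric distribution that we use are not new. The
only results taken without proof are the equilibrium of the M/M/1
queue length and the ergodic theorem.

\section{Model and Formulation}
\subsection{Local computing and remote computing model}
We use the two schemes of \cite{Kuang}. In \emph{local computing}, the
user processes each packet and generates the next one as soon as it
has finished. In \emph{remote computing}, the user sends each packet
to an MEC server and generates the next one as soon as the
transmission ends. In both schemes, a processed result reaches the
destination at once.

\subsection{Unified model}
A zero-wait server $C_1$ feeds an infinite first-come-first-served
(FCFS) queue $M_2$ with server $C_2$. Put $t_0=t_0'=0$. Packet
$i\ge1$ is generated at $t_{i-1}$, arrives at $M_2$ at $t_i$, and
leaves $C_2$ at $t_i'$, where
\begin{equation}
t_i=t_{i-1}+Y_i,\qquad t_i'=\max(t_i,t_{i-1}')+S_i .
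\end{equation}
The $Y_i$ are exponential with rate $\mu_1$, the $S_i$ are exponential
with rate $\mu_2$, and all are independent. Write $\rho=\mu_1/\mu_2$.
The age is $\Delta(t)=t-t_{i-1}$ for $t_i'\le t<t_{i+1}'$, $i\ge1$.
Before $t_1'$ it is $\Delta_0+t$, where $\Delta_0$ is any finite
initial age. The average AoI is
\begin{equation}\label{eq:def}
\bar\Delta=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,dt .
\end{equation}

Let $N(t)$ count the packets in $M_2$ and $C_2$ together. This is the
M/M/1 chain, driven by two independent Poisson processes: arrivals at
rate $\mu_1$, and service ticks at rate $\mu_2$, each of which removes
a packet if one is present. For $\rho<1$, its transition probabilities
converge to the stationary law
\begin{equation}\label{eq:pi}
\pi_k=(1-\rho)\rho^k,\qquad k\ge0,
\end{equation}
whose mean is $\rho/(1-\rho)$ \cite{Asmussen}. The stationary version
$(N(t))_{t\in\mathbb R}$ is therefore ergodic, and the ergodic theorem
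\cite{Kallenberg} gives, for every nonnegative measurable function $f$
of its path,
\begin{equation}\label{eq:erg}
\frac1\tau\int_0^\tau f\bigl(N(t+\cdot)\bigr)\,dt\to E[f(N)]
\quad\text{almost surely.}
\end{equation}

\section{Average AoI}
We state the result and compare it with related formulas, then give
the proof, and finally return to the two schemes.

\subsection{Main Result}
\begin{theorem}[Kuang, Gong, Chen and Ma \cite{Kuang}]\label{thm}
In the unified model with $0<\rho<1$, the limit \eqref{eq:def} exists
almost surely, and
\begin{equation}\label{eq:main}
\bar\Delta=\frac1{\mu_2}\left(
\frac{\rho(2\rho^2-\rho+1)}{(1+\rho)(1-\rho)}+\frac2\rho+1\right).
\end{equation}
\end{theorem}

The proof gives each term a meaning. Observe the stationary system
from time zero, and take the next packet to be generated. The three
terms of \eqref{eq:main} are, in order, its mean wait in $M_2$, the
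mean time at which it arrives there, and its mean service time in
$C_2$. This packet is the second to arrive at $M_2$. In the ordinary
M/M/1 system of \cite{Kaul}, where packets are generated on arrival,
it would be the first. That is the only difference between the two
problems.

A different value, $2/\mu_1+1/(\mu_2-\mu_1)$, is stated for the
zero-wait model in the arXiv version of \cite[Corollary~1]{Qin}. It
uses the mean wait of a typical packet as the first term, and so
exceeds \eqref{eq:main} by $2\rho^2/(\mu_2(1+\rho))$. Step~3 below
shows that the wait is typical when the server is busy at time zero,
but shorter on average when it is idle.

\subsection{Calculation of Average AoI}
We work with the stationary version of $N$. Every upward jump is the
arrival of a packet, and this packet was generated at the preceding
upward jump.

\emph{Step 1: From the time average to a mean.}
Let $\Delta^*(t)$ be the age in the stationary system. By FCFS, the
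packets present at time $t$ are the last $N(t)$ arrivals, so
$\Delta^*(t)$ is the time since the $(N(t)+2)$-th most recent upward
jump. This is a fixed function of the path $N(t+\cdot)$. Hence
$\Delta^*$ is stationary, and by \eqref{eq:erg} its time average is
almost surely $E[\Delta^*(0)]$. Conditioning on the event $N(0)=0$,
which has positive probability, gives the system of Section~II, with
$\Delta(t)=\Delta^*(t)$ for all $t\ge t_2'$. Thus
$\bar\Delta=E[\Delta^*(0)]$ almost surely.

\emph{Step 2: From the mean to one packet.}
Tag the first packet generated after time zero, and let $D$ be the
time at which it leaves $C_2$. For $x>0$, the inequality
$\Delta^*(x)\ge x$ says that no packet generated after time zero has
been processed by time $x$, which is the event $D>x$. As in
\cite{Marked}, stationarity gives
\begin{equation}\label{eq:dual}
P(\Delta^*(0)\ge x)=P(\Delta^*(x)\ge x)=P(D>x).
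\end{equation}
So $\Delta^*(0)$ and $D$ have the same law, and $\bar\Delta=E[D]$.

The first packet to arrive at $M_2$ after time zero was already in
$C_1$ at time zero. The tagged packet is therefore the second, and its
mean arrival time is $2/\mu_1$. Let $L$ be the number of packets that
it finds in $M_2$ and $C_2$. It leaves after $L+1$ further service
ticks, so
\begin{equation}\label{eq:L}
\bar\Delta=\frac2{\mu_1}+\frac{E[L]+1}{\mu_2}.
\end{equation}

\emph{Step 3: Idle or busy at time zero.}
With probability $1-\rho$, the server $C_2$ is idle at time zero. The
first arrival then enters service at once. We have $L=1$ if the next
arrival comes before the next tick, and $L=0$ otherwise. Hence
\begin{equation}\label{eq:idle}
E[L\mid N(0)=0]=\frac{\mu_1}{\mu_1+\mu_2}=\frac\rho{1+\rho}.
\end{equation}

With probability $\rho$, the server is busy. Condition on this event
and put $K=N(0)$. By \eqref{eq:pi}, $P(K\ge k)=\rho^{k-1}$ for
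$k\ge1$. In other words, $K$ is one plus a variable with law $\pi$,
exactly as if a packet had just joined a queue in equilibrium. We
check that the next arrival reproduces this situation. The number $G$
of ticks before it is independent of $K$, with
$P(G=j)=\rho/(1+\rho)^{j+1}$ for $j\ge0$. The arrival finds
$\max(K-G,0)$ packets, and for $k\ge1$,
\begin{equation}\label{eq:geo}
P(K-G\ge k)=\sum_{j\ge0}\frac{\rho}{(1+\rho)^{j+1}}\,\rho^{k+j-1}
=\rho^k .
\end{equation}
The number that it finds thus has law $\pi$, and the number present
once it has joined has the law of $K$ again. Both Poisson processes
start afresh at this arrival, so the same holds for the second
arrival. Hence $L$ has law $\pi$ in the busy case, and
\begin{equation}\label{eq:busy}
E[L\mid N(0)\ge1]=\frac\rho{1-\rho}.
\end{equation}

Averaging \eqref{eq:idle} and \eqref{eq:busy} gives
\begin{equation}\label{eq:EL}
E[L]=\frac{\rho(1-\rho)}{1+\rho}+\frac{\rho^2}{1-\rho}
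=\frac{\rho(2\rho^2-\rho+1)}{(1+\rho)(1-\rho)} .
\end{equation}
With this value, \eqref{eq:L} is \eqref{eq:main}, and
Theorem~\ref{thm} is proved.\hfill$\blacksquare$

\subsection{Back to the computing models}
\subsubsection{AoI in local computing}
As in \cite{Kuang}, local computing at rate $\mu_l$ is the case
$\mu_1=\mu_l$, $\mu_2\to\infty$. Only the first term of \eqref{eq:L}
remains, so
\begin{equation}
\Delta_l=2/\mu_l .
\end{equation}
This is the mean time needed to finish the current packet and then
process a fresh one.

\subsubsection{AoI in remote computing}
Let $\mu_t$ be the transmission rate and $\mu_s$ the computing rate of
the MEC server, with $\rho_s=\mu_t/\mu_s<1$. Then
$\Delta_s=g(\rho_s)/\mu_s$, where
\begin{equation}\label{eq:g}
g(\rho)=1+\frac2\rho+\frac{\rho(1-\rho)}{1+\rho}
+\frac{\rho^2}{1-\rho}.
\end{equation}
Remote computing has the smaller average AoI exactly when
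$\mu_l/\mu_s<2/g(\rho_s)$, which is the region found in \cite{Kuang}.

\section{Numerical Analysis}
Table~\ref{tab} evaluates \eqref{eq:g} to show the sizes of its parts.
It plays no role in the proof. The columns ``idle'' and ``busy'' are
the last two terms of \eqref{eq:g}, which come from the two cases of
Step~3. The two transmissions dominate at light load and the busy case
dominates at heavy load, while the idle case contributes little
throughout. The row $\rho_s=0.6$ agrees with the largest threshold,
about $0.37$ at $\rho_s\approx0.61$, reported in \cite{Kuang}.

\begin{table}[ht]
\centering
\caption{Parts of the normalized average AoI $g=\mu_s\Delta_s$}
\label{tab}
\begin{tabular}{c|rrr|rr}
\hline
$\rho_s$ & $2/\rho_s$ & idle & busy & $g$ & $2/g$\\
\hline
0.2 & 10.000 & 0.133 & 0.050 & 11.183 & 0.179\\
0.4 &  5.000 & 0.171 & 0.267 &  6.438 & 0.311\\
0.6 &  3.333 & 0.150 & 0.900 &  5.383 & 0.372\\
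0.8 &  2.500 & 0.089 & 3.200 &  6.789 & 0.295\\
0.9 &  2.222 & 0.047 & 8.100 & 11.370 & 0.176\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
We have proved the average AoI formula of \cite{Kuang} for the
zero-wait FCFS tandem with independent exponential service times, as
an almost sure time average and for every $0<\rho<1$. The age has the
stationary law of one departure time, whose mean follows from the idle
and busy cases at time zero. The area decomposition, the cross moment
and the density of the system time are not needed.

\begin{thebibliography}{99}
\bibitem{Kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often
should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012,
pp.~2731--2735.

\bibitem{Kuang}
Q.~Kuang, J.~Gong, X.~Chen, and X.~Ma, ``Age-of-information for
computation-intensive messages in mobile edge computing,''
arXiv:1901.01854, 2019.

\bibitem{KuangJ}
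Q.~Kuang, J.~Gong, X.~Chen, and X.~Ma, ``Analysis on
computation-intensive status update in mobile edge computing,''
arXiv:2002.06400, 2020.

\bibitem{Zou}
P.~Zou, O.~Ozel, and S.~Subramaniam, ``Optimizing information
freshness through computation-transmission tradeoff and queue
management in edge computing,'' arXiv:1912.02692, 2019.

\bibitem{Inoue}
Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula
for the stationary distribution of the age of information and its
application to single-server queues,'' arXiv:1804.06139, 2018.

\bibitem{Miguelez}
F.~Miguelez, U.~Ayesta, J.~Doncel, and M.~D. Ugarte, ``On the age of
information in single-server queues with aged updates,''
arXiv:2506.19648, 2025.

\bibitem{Rizk}
A.~Rizk and J.-Y. Le~Boudec, ``A Palm calculus approach to the
distribution of the age of information,'' arXiv:2204.04643, 2022.

\bibitem{Marked}
``Age of information in updating systems with unreliable parallel
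servers,'' arXiv:2612.19341, 2026, subsection ``Marked Packet
Representation,'' Eq.~(12).

\bibitem{Asmussen}
S.~Asmussen, \emph{Applied Probability and Queues}, 2nd~ed.
Springer, 2003.

\bibitem{Kallenberg}
O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd~ed.
Springer, 2002.

\bibitem{Qin}
X.~Qin, Y.~Li, X.~Song, N.~Ma, C.~Huang, and P.~Zhang, ``Timeliness of
information for computation-intensive status updates in task-oriented
communications,'' arXiv:2209.13259, 2022.
\end{thebibliography}

\end{document}
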